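# Quantum Fast-Forwarding of Noisy Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to a quantum sampling oracle are needed to reproduce $T$ steps of stochastic gradient descent (SGD). The regression oracle of Siam, Guan, and Liu for quantum non-linear bandits rests on the premise that $\tilde O(\sqrt T)$ queries suffice. However, the fast-forwarding theorem behind this premise applies only to reversible chains. In this paper, we show that for SGD with injected Gaussian noise the correct exponent is $2/3$. Our algorithm Q-FF samples the *entire trajectory* with $O(T^{2/3})$ queries, for every data distribution and every loss with bounded gradients. The bound is *dimension-free* and needs no convexity, smoothness, or mixing assumption. Conversely, $\tilde\Omega(T^{2/3})$ queries are necessary even to sample the last iterate for a smooth loss in dimension $O(\log T)$. The same exponent is optimal for simulating locally private algorithms and algorithms that read one bit of each sample.

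## 1 Introduction

SGD is the standard method for fitting non-linear models. Its noisy version adds a Gaussian vector to each gradient and is used in Langevin sampling (Welling and Teh 2011) and private learning. Each step consumes a fresh sample, which is the main expense when samples come from experiments.

Quantum access to the data can reduce this expense. For instance, the accuracy of a $T$-sample average of a bounded scalar is attained with $O(\sqrt T)$ queries (Montanaro 2015). Siam, Guan, and Liu (2025) carry this idea from averages to whole training runs. To initialize their bandit algorithm Q-NLB-UCB, they view a least-squares solver such as SGD as a Markov chain. They then invoke quantum fast-forwarding (Apers and Sarlette 2019) to run $T$ steps with $\tilde O(\sqrt T)$ queries.

That theorem does not justify this step. It requires a reversible chain, and it returns the evolved vector in a branch whose amplitude may be tiny. But the step raises a natural question. Can a training run be fast-forwarded at all, and by how much?

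We answer this question for noisy SGD. A polynomial speed-up always exists, and a quadratic one in general does not.

**Contributions.**

(1) We propose Q-FF, which samples $T$ steps at noise level $\sigma\ge1$ to constant total variation error with $O(1+(T/\sigma^2)^{2/3})$ queries. A classical simulation needs $\Omega(T/\sigma^2)$ samples in general.

(2) We prove a lower bound that matches up to logarithmic factors. It holds for the last iterate, with a small constant step size and a loss whose gradient and Hessian are bounded.

(3) We obtain the same exponent for all sequential locally private algorithms and all algorithms that keep $O(1)$ bits of each sample, whatever their memory.

**Technical Novelties.**

(1) We show that the amortized query cost of one random transition is essentially its Hellinger distance from a prediction. A pilot set of $m$ samples predicts each transition to distance $O(m^{-1/2})$, so the total cost is $m+T/\sqrt m$. The target trajectory is independent of the pilot set, so no uniform convergence is needed and the dimension never appears.

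(2) For the lower bound, we hide a table of about $n$ bits in biases of size about $n^{-1/2}$. With polynomially fewer than $n$ queries, a learner must follow pointers in this table nearly one at a time, paying about $\sqrt n$ queries for each. SGD follows $\sqrt n$ pointers in about $n^{3/2}$ steps.

## 2 Related Work

**Classical Learning.** Our protocols include the locally private algorithms of Kasiviswanathan et al. (2011) that use each sample once, and the one-bit sampling algorithms of Feldman et al. (2017). Abbe and Sandon (2020) showed that SGD can emulate general computation. Our lower bound uses a different, low-dimensional emulation.

**Quantum Optimization.** Sidford and Zhang (2023) and Ozgul et al. (2025) accelerate stochastic optimization and sampling by estimating gradients with quantum mean estimation. Each estimate pays a factor $\sqrt d$, and mean estimation has no speed-up in high dimension (Cornelissen, Hamoudi, and Jerbi 2022). Banerjee, Sharma, and Soman (2026) study fast-forwarding of a non-reversible walk on a cycle. We know of no earlier $o(T)$ bound for simulating noisy SGD on general losses.

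**Quantum Query Complexity.** The closest precedent for our upper bound is the theorem of Lin and Lin (2016), which builds on Kothari (2014). It says that a $T$-query algorithm whose answers can be guessed with $G$ mistakes has an $O(\sqrt{TG})$-query quantum version. Our answers are random and cannot be guessed, so we predict their laws instead. We obtain an algorithm through the catalyst construction of Belovs and Yolcu (2023). Belovs (2019) earlier related sampling oracles to Hellinger distance, for two fixed distributions. Our lower bound uses the compressed oracle of Zhandry (2019), which Chung et al. (2021) applied to sequential hash chains.

## 3 Preliminaries

### 3.1 Problem Statement

Let $p$ be an unknown distribution on a finite set $\mathcal Z$. In regression, a sample $z$ is an input together with its label. The loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$, the initial point $w_0$, and the step sizes $\eta_t$ are known. *Noisy SGD* is
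$$w_t=w_{t-1}-\eta_t\big(\nabla\ell(w_{t-1},z_t)+\sigma\xi_t\big),\qquad t=1,\dots,T,\tag{1}$$
with independent $z_t\sim p$ and $\xi_t\sim N(0,I_d)$.

More generally, a *protocol* draws a fresh $z_t\sim p$ in round $t$ and emits a message $y_t$, whose law is a known function of $z_t$ and $y_{<t}$. We describe it by a known reference law $\nu$ on transcripts and by positive densities $k_t(y_{\le t},z)$ with respect to $\nu(dy_t\mid y_{<t})$. Put
$$\bar k_t=\mathbb E_{z\sim p}\,k_t(\cdot,z),\qquad \Psi_t=\prod_{j\le t}\bar k_j^{1/2},\qquad\Psi_0=1.$$
The transcript has density $\Psi_T^2$, so measuring the state $\Psi_T\in L^2(\nu)$ samples it.

The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

### 3.2 Quantum Computation

As in Siam, Guan, and Liu (2025), a *quantum sampling oracle* for $p$ is a unitary $O$ on a finite-dimensional space $\mathcal M$ with
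$$O|0\rangle=\psi=\sum_z\sqrt{p(z)}\,|z\rangle|\psi_z\rangle,$$
where the unit vectors $\psi_z$ are arbitrary. A query is a controlled use of $O$ or $O^\dagger$. All other operations, including evaluations of $\ell$, are free.

An algorithm *$\epsilon$-simulates* a random variable if, for every $p$ and every oracle for $p$, its output law is within total variation distance $\epsilon$ of that variable's law. We allow separable workspaces for convenience. Every intermediate state is a polynomial in the entries of $O$ and $O^\dagger$, so only finitely many dimensions are used.

For an auxiliary space $\mathcal K$, let
$$R=\begin{pmatrix}0&O\\O^\dagger&0\end{pmatrix}\otimes I_{\mathcal K}.$$
This operator is Hermitian and unitary, and it costs two queries. Primes denote the quantities attached to a second oracle $O'$.

**Lemma 1** (Adapted from Belovs and Yolcu 2023). *Suppose each oracle in some set is assigned a unit vector $\Psi$ and vectors $\alpha,\beta$ such that, for all pairs of oracles in the set,*
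$$2-2\langle\Psi,\Psi'\rangle=\langle\alpha,(R-R')\beta'\rangle+\langle\beta,(R'-R)\alpha'\rangle.\tag{2}$$
*Let $W=\|\alpha\|^2+\|\beta\|^2$. For every $Q$ there is a $2Q$-query algorithm that, on each oracle in the set, ends within distance $\sqrt{2W/Q}$ of $\Psi$ tensored with a fixed state.*

### 3.3 Assumptions

**Assumption 2** (Bounded gradient spread). $\|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le1$ for all $w,z,z'$.

This is our only assumption on the loss. It fixes the scale of $\sigma$ and allows any differentiable regularizer. For general protocols we use the following condition.

**Assumption 3** (Bounded moments). There are $c\in\{0,1\}$ and $\omega,\Gamma>0$ for which
$$V_t=\frac{\mathbb E_p(k_t-c)^2}{\omega^2\bar k_t},\qquad M_t=1+2V_t+|\log\bar k_t|$$
satisfy $\int M_t(1+V_t)\,\nu(dy_t\mid y_{<t})\le\Gamma$ for all $p,t,y_{<t}$.

Informally, $\omega^2$ measures how much one message reveals about its sample.

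## 4 Q-FF Algorithm

**Algorithm 1 (Q-FF).**

**Input:** a protocol, an oracle $O$, and an integer $m$.

1. Measure $m$ copies of $O|0\rangle$ to obtain pilot samples $\hat z_1,\dots,\hat z_m$.
2. Form the predictors $\hat k_t=\frac1m\sum_jk_t(\cdot,\hat z_j)$.
3. For every candidate oracle, define $\alpha,\beta$ by Lemma 7 below, with $\lambda=m^{-1/2}$.
4. Run the algorithm of Lemma 1 with $Q=2m$.

**Output:** the result of measuring the transcript register.

Q-FF makes $5m$ queries. Steps 2 and 3 make none, since they only determine the unitary applied between the queries of Step 4. We do not claim that this unitary has a small circuit.

The target of Step 4 is the true state $\Psi_T$, whatever the predictors are. The predictors affect only the number of queries needed to approach it.

## 5 Theoretical Analysis

We state the upper bound first and then the lower bound. Complete proofs are in the appendix.

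### 5.1 Upper Bound Analysis

**Theorem 4** (Query bound of Q-FF). *Under Assumption 3, Q-FF with $m=\lceil(\Gamma\omega^2T/\epsilon^2)^{2/3}\rceil$ $\epsilon$-simulates the transcript.*

**Theorem 5** (Fast-forwarding noisy SGD). *Under Assumption 2, for every $\sigma>0$, the trajectory $(w_1,\dots,w_T)$ can be $\epsilon$-simulated with*
$$O\Big(1+e^{C/\sigma^2}\big(T/(\sigma^2\epsilon^2)\big)^{2/3}\Big)$$
*queries. The constants do not depend on $d$, $\mathcal Z$, $\ell$, or the step sizes.*

**Corollary 6** (Private and few-bit protocols). *A $T$-round transcript can be $\epsilon$-simulated with*

(a) *$O(1+(\epsilon_0^2T/\epsilon^2)^{2/3})$ queries, if every message is $\epsilon_0$-locally differentially private with $\epsilon_0\le1$;*

(b) *$O((KT\log(2KT/\epsilon)/\epsilon^2)^{2/3})$ queries, if every message takes at most $K$ values.*

*Remark.* Langevin dynamics at unit temperature with step size $\eta\le1$ has $\sigma^2=2/\eta$. Simulating it to constant error for diffusion time $\eta T$ therefore costs $O(1+(\eta T)^{2/3})$ queries, however fine the discretization.

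*Remark.* There is no classical analogue. Let $\sigma\ge1$ and $\ell(w,z)=wz/2$, where $z=\pm1$ has mean $\pm C\sigma/\sqrt T$. With a constant step size, $w_T$ reveals the sign of the mean. Finding this sign takes $\Omega(T/\sigma^2)$ classical samples.

**Proof Sketch.** The main step is the following lemma, which holds for arbitrary predictors.

**Lemma 7** (Cost of a predicted transition). *Fix functions $\hat k_t(y_{\le t})\ge0$ and $\lambda>0$. On the set of oracles for which the right side below is finite, Eq. (2) has a solution with $\Psi=\Psi_T$ and*
$$W\le\sum_{t=1}^T\mathbb E_\nu\Big[\Psi_{t-1}^2M_t\Big(\lambda^{-1}\big(\bar k_t^{1/2}-\hat k_t^{1/2}\big)^2+\lambda\omega^2\Big)\Big].$$

The left side of Eq. (2) telescopes into squared Hellinger distances. In each square, we express one factor through the oracles and the other as a difference of prediction errors. For empirical predictors, the two terms of the bound balance at $\lambda=m^{-1/2}$.

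### 5.2 Lower Bound Analysis

**Theorem 8** (The exponent is optimal). *Let $T$ be large and $1\le\sigma\le T^{1/3}$. There are a dimension $d=O(\log T)$, a loss with $\|\nabla\ell\|\le1/2$ and $\|\nabla^2\ell\|_{\rm op}\le1/2$, an initial point, and a constant step size $\eta\le1$ such that $\frac12$-simulating $w_T$ requires*
$$\Omega\big((T/\sigma^2)^{2/3}/\log^7T\big)$$
*queries. There is also a $1$-locally private protocol with one-bit messages whose transcript requires $\tilde\Omega(T^{2/3})$ queries.*

*Remark.* Theorem 8 rules out the general quadratic fast-forwarding of SGD used by Siam, Guan, and Liu. It does not address whether their regression rate can be reached in another way under their realizability and growth assumptions.

**Proof Sketch.** For large $n$, set
$$b=\lceil10\log_2n\rceil,\quad\Sigma=\{\pm1\}^b,\quad B=2^b,\quad N=nb,\quad r=\lceil\sqrt n\rceil.$$
The secret is a table $\tau\in\Sigma^n$, which assigns a *tag* to each *key* $i\in[n]$.

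Let $\mathcal Z=\{\pm1\}^{n\times b}$. The vectors $\chi_0=2^{-N/2}\sum_z|z\rangle$ and $\chi_{il}=2^{-N/2}\sum_zz_{il}|z\rangle$ are orthonormal. Define
$$\phi_\tau=N^{-1/2}\sum_{i,l}\tau_{il}\chi_{il},\qquad A_\tau=\phi_\tau\chi_0^\dagger-\chi_0\phi_\tau^\dagger.$$
The oracle $O_\tau$ applies a fixed unitary taking $|0\rangle$ to $\chi_0$, followed by the rotation $e^{\pi A_\tau/4}$. It prepares $(\chi_0+\phi_\tau)/\sqrt2$, whose signs can be absorbed into the vectors $\psi_z$. Expanding the squared amplitudes gives
$$\mathbb E[z_{il}]=\tau_{il}/\sqrt N.\tag{3}$$

A *pointer program* has levels $0,\dots,r$, each with node set $[n]\times[B^2]$, and a fixed root on level $0$. The first coordinate of a node is its key. A public map $H$ sends a node and a tag to a node of the next level.

A *partial table* is an element $D\in(\Sigma\cup\{\bot\})^n$, and $|D|$ counts its entries other than $\bot$. The walk under $D$ moves from a node $v$ with key $i$ to $H(v,D_i)$. It stops when $D_i=\bot$ or when it reaches level $r$. Let $\mathrm{end}(\tau)$ be the last node of the walk from the root under $\tau$.

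**Lemma 9** (A good program). *There is an $H$ such that the following hold for every $D$ and every node $v$ on a level less than $r$. Let $i$ be the key of $v$, and consider the $B$ walks from $v$ under $D[i\mapsto\theta]$, $\theta\in\Sigma$.*

(i) *If $|D|\le n/4$, at most $n^2$ of them make more than $b$ moves.*

(ii) *At most $n^2$ of them end at any given node of level $r$.*

We fix this $H$. The theorem follows by comparing the next two lemmas.

**Lemma 10** (Pointer chasing is slow). *For uniform $\tau$, an algorithm making $q\le n/(20b^{3/2})$ queries to $O_\tau$ outputs $\mathrm{end}(\tau)$ with probability at most $1/3$.*

**Lemma 11** (SGD chases pointers). *Let $\sigma\ge1$ and $T\ge C\sigma^2n^{3/2}b^7\log T$. There is an instance of Eq. (1), independent of $\tau$, with $d=8b+1$ and the bounds on $\ell,\eta$ in Theorem 8, for which a fixed function of $w_T$ equals $\mathrm{end}(\tau)$ with probability at least $0.9$.*

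*Remark.* A dimension-free polynomial speed-up requires the injected noise, in line with Cornelissen, Hamoudi, and Jerbi (2022). With $\sigma=0$ and $\ell=-\langle w,z\rangle/(2\sqrt N)$, the last iterate reveals all of $\tau$ after $T=O(N\log N)$ steps. The final state of a $q$-query algorithm has degree at most $2q$ in $\tau$. Counting dimensions, it identifies a uniform $\tau$ with probability at most $2^{-N}\sum_{j\le2q}\binom Nj$. Hence $q=\Omega(T/\log T)$.

## 6 Conclusion

A quantum sampling oracle fast-forwards $T$ steps of noisy SGD to $O(T^{2/3})$ queries in every dimension, and the exponent cannot be improved. The speed-up uses only the fact that the same samples predict all transitions. It remains open whether the simulation can be made gate-efficient, and whether noise-free SGD in low dimension admits a similar speed-up.

## Appendix A: Auxiliary Lemmas

**Proof of Lemma 1.** Let $v=\frac12(R\alpha+\beta,\ \alpha-R\beta)$, and let $R$ act on both components. Then $\|v\|^2=W/2$. Expanding shows that $\langle v,v'\rangle-\langle Rv,R'v'\rangle$ is half the right side of Eq. (2).

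Hence, for a fixed unit vector $o$, the families $o\oplus Rv$ and $\Psi\oplus v$ have the same Gram matrix. After enlarging $\mathcal K$, a single unitary $U$ maps the first family to the second.

Take $Q$ copies of the first summand and one copy of the second. For $j=1,\dots,Q$, apply $R$ to the last summand, and then apply $U$ to the $j$-th and last summands. This maps
$$Q^{-1/2}(o,\dots,o,v)\ \longmapsto\ Q^{-1/2}(\Psi,\dots,\Psi,v).$$
Started at $Q^{-1/2}(o,\dots,o,0)$ instead, the procedure ends within $2\|v\|/\sqrt Q=\sqrt{2W/Q}$ of $Q^{-1/2}(\Psi,\dots,\Psi,0)$. ∎

**Lemma 12.** *There are real vectors $f(a),g(a)$, for $a>0$, such that*
$$\langle f(a),g(a')\rangle=\frac a{a+a'},\qquad\|f(a)\|^2\le2,\qquad\|g(a)\|^2=1+|\log a|.$$

*Proof.* In $\mathbb R\oplus L^2((0,\infty),ds/s)$, take
$$f(a)=\Big(\frac a{a+1},\ \frac{as}{(a+s)^2}\Big),\qquad g(a)=\big(1,\ \mathbf 1_{s>a}-\mathbf 1_{s>1}\big).$$
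The inner product is $\frac a{a+1}+\int_{a'}^1\frac{a\,ds}{(a+s)^2}=\frac a{a+a'}$. The second components have squared norms $1/6$ and $|\log a|$. ∎

## Appendix B: Full Proofs

### B.1 Upper Bound Analysis

**Proof of Lemma 7.** Write $a_t=\bar k_t^{1/2}$ and $e_t=a_t-\hat k_t^{1/2}$. Both $a_t^2$ and $a_t'^2$ have conditional mean $1$ under $\nu$ given $y_{<t}$. Telescoping therefore gives
$$2-2\langle\Psi_T,\Psi_T'\rangle=\sum_t\mathbb E_\nu\big[\Psi_{t-1}\Psi_{t-1}'(a_t-a_t')^2\big].\tag{4}$$

Fix $t$ and $y_{\le t}$. Let $J$ be the operator that multiplies $|z\rangle$ by $k_t(y_{\le t},z)-c$. Then
$$a_t^2-a_t'^2=\langle\psi,J\psi\rangle-\langle\psi',J\psi'\rangle=\langle J\psi,\psi-\psi'\rangle+\langle\psi-\psi',J\psi'\rangle.$$
With $f,g$ from Lemma 12, define
$$\gamma_t=\Big(\frac{J\psi}{\omega a_t}\otimes f(a_t),\ \ |0\rangle\otimes g(a_t)\Big).$$
Since $\|J\psi\|^2=\omega^2a_t^2V_t$, we have $\|\gamma_t\|^2\le M_t$. Since $(O-O')|0\rangle=\psi-\psi'$, we also have
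$$\omega\langle\gamma_t,(R-R')\gamma_t'\rangle=\frac{\langle J\psi,\psi-\psi'\rangle+\langle\psi-\psi',J\psi'\rangle}{a_t+a_t'}=a_t-a_t'.\tag{5}$$

Regard $\gamma_t$ as a vector-valued function of the transcript. In a direct sum of vector-valued $L^2(\nu)$ spaces, set
$$\alpha=\lambda^{-1/2}\bigoplus_t\Psi_{t-1}e_t\gamma_t,\qquad\beta=\lambda^{1/2}\omega\bigoplus_t\Psi_{t-1}\gamma_t.$$
By Eq. (5), the right side of Eq. (2) equals
$$\sum_t\mathbb E_\nu\big[\Psi_{t-1}\Psi_{t-1}'(e_t-e_t')(a_t-a_t')\big].$$
The predictor is the same for both oracles, so $e_t-e_t'=a_t-a_t'$. Thus Eq. (2) follows from Eq. (4). The bound on $W$ follows from $\|\gamma_t\|^2\le M_t$. ∎

**Proof of Theorem 4.** For each fixed transcript, the expectation over the pilot samples satisfies
$$\mathbb E\,e_t^2\le\frac{\mathbb E(\bar k_t-\hat k_t)^2}{\bar k_t}=\frac{\mathrm{Var}_p(k_t)}{m\bar k_t}\le\frac{\omega^2V_t}m.$$
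The functions $\Psi_{t-1}$ and $M_t$ do not depend on the pilot samples. Lemma 7 with $\lambda=m^{-1/2}$ and Tonelli's theorem give
$$\mathbb EW\le\frac{\omega^2}{\sqrt m}\sum_t\mathbb E_\nu\big[\Psi_{t-1}^2M_t(1+V_t)\big]\le\frac{\Gamma\omega^2T}{\sqrt m}.$$
In particular, the bound in Lemma 7 is almost surely finite for the true oracle.

The total variation distance between measurement outcomes is at most the distance between the measured states. By Lemma 1 and Jensen's inequality, the error is at most
$$\mathbb E\sqrt{W/m}\le\big(\Gamma\omega^2T/m^{3/2}\big)^{1/2}\le\epsilon.\qquad∎$$

**Proof of Theorem 5.** Fix $z_0\in\mathcal Z$ and let
$$\mu_t(z)=\frac{\nabla\ell(w_{t-1},z)-\nabla\ell(w_{t-1},z_0)}\sigma,\qquad y_t=\mu_t(z_t)+\xi_t.$$
Then $w_t=w_{t-1}-\eta_t(\nabla\ell(w_{t-1},z_0)+\sigma y_t)$, so $w_t$ is a known function of $y_{\le t}$.

Take $\nu$ standard Gaussian, $c=1$, and $\omega=1/\sigma$. Fix $y_{<t}$ and drop the index $t$. We have $k=\exp(\langle y,\mu\rangle-\|\mu\|^2/2)$ with $\|\mu\|\le\omega$, and
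$$\int k^j\,d\nu=e^{j(j-1)\|\mu\|^2/2}\qquad\text{for all real }j.$$

Under $\nu$, the variable $\log k$ has law $N(-\|\mu\|^2/2,\|\mu\|^2)$. The inequality $|k-1|\le(1+k)|\log k|$ and Cauchy–Schwarz give $\int(k-1)^8d\nu\le C\omega^8e^{C\omega^2}$. By Cauchy–Schwarz and Jensen's inequality,
$$\int V^2d\nu\le\Big(\max_z\int\frac{(k-1)^8}{\omega^8}d\nu\Big)^{1/2}\Big(\max_z\int k^{-4}d\nu\Big)^{1/2}\le Ce^{C\omega^2}.$$
Likewise $\int\log^2\bar k\,d\nu\le\int(\bar k^2+\bar k^{-2})\,d\nu\le2e^{3\omega^2}$. So Assumption 3 holds with $\Gamma=Ce^{C\omega^2}$, and Theorem 4 applies. ∎

**Proof of Corollary 6.** (a) Let $\nu$ be the transcript law when every sample equals a fixed $z_0$. Privacy gives $e^{-\epsilon_0}\le k_t\le e^{\epsilon_0}$. Take $c=1$, $\omega=\epsilon_0$, and $\Gamma=O(1)$.

(b) Replace each message by a uniform one with probability $\epsilon/(2T)$. This changes the transcript law by at most $\epsilon/2$. For uniform $\nu$ we then have $\epsilon/(2T)\le k_t\le K$. With $c=0$ and $\omega^2=K$ we get $V_t\le1$, so $\Gamma=6+2\log(2KT/\epsilon)$ suffices. Apply Theorem 4 with error $\epsilon/2$. ∎

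### B.2 Lower Bound Analysis

**Proof of Lemma 9.** Choose the entries of $H$ independently and uniformly. Fix $v$ and $D$, and expose the $B$ walks one after another. Call a walk *bad* if it moves to a node that an earlier walk visited, or if $|D|\le n/4$ and it makes more than $b$ moves.

Until a walk meets an earlier one, each of its moves uses an unexposed entry of $H$. It therefore meets an earlier walk with probability at most $rB/(nB^2)\le1/B$. If $|D|\le n/4$, each fresh move lands on a defined key with probability at most $1/2$.

So, conditionally on the earlier walks, a walk is bad with probability at most $1/B+2^{-b}=2/B$. The probability that at least $n^2$ walks are bad is at most
$$\binom B{n^2}(2/B)^{n^2}\le\frac{2^{n^2}}{(n^2)!}.$$
There are $e^{O(n\log n)}$ pairs $(v,D)$. Hence some $H$ has fewer than $n^2$ bad walks for every pair, which gives (i). Among walks with a common endpoint all but the first are bad, which gives (ii). ∎

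**Proof of Lemma 10.** Put $\rho=n^2/B\le n^{-8}$.

*Step 1: Compression.* Defer all measurements, and hold $\tau$ in uniform superposition in $n$ registers with basis $\Sigma\cup\{\bot\}$. In one register, let
$$\mathsf u=B^{-1/2}\sum_{\theta\in\Sigma}|\theta\rangle,\qquad\delta=|\bot\rangle-\mathsf u,\qquad\mathsf S=I-\delta\delta^\dagger.$$
The unitary $\mathsf S$ exchanges $\mathsf u$ and $|\bot\rangle$. Let $X_l|\theta\rangle=\theta_l|\theta\rangle$, $X_l|\bot\rangle=0$, and $\mathsf u_l=X_l\mathsf u$. Since $X_l\delta=-\mathsf u_l$ and $\mathsf u_l\perp\delta$,
$$\mathsf SX_l\mathsf S=X_l+F_l,\qquad F_l=\delta\mathsf u_l^\dagger+\mathsf u_l\delta^\dagger,\qquad\|F_l\|=\sqrt2.$$

Let $\Xi$ be the joint state with $\mathsf S$ applied to every table register. Its table starts at $\bot^n$, and $\Xi$ is always orthogonal to $\mathsf u$ in each register. Apart from fixed unitaries, a query applies $e^{\vartheta A}$ with $\vartheta$ running from $0$ to $\pm\pi/4$, where
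$$A=Y-Y^\dagger,\qquad Y=N^{-1/2}\sum_{i,l}\chi_{il}\chi_0^\dagger\otimes(X_l+F_l)^{(i)}.$$
A control tensors $Y$ with a workspace projector and affects none of the bounds below.

Since $A_\tau^3=-A_\tau$, the operator $e^{\vartheta A}$ acts on $\Xi$ as a quadratic polynomial in $A$. Each term of $A$ touches one table register. Hence at all times, including during queries, $\Xi$ is supported on tables with $|D|\le2q\le n/4$.

*Step 2: Progress per query.* Let $\Phi(D)$ be the number of moves of the root's walk under $D$, viewed as a diagonal operator. It commutes with workspace operations and with every $X_l^{(i)}$.

Fix $i$, and fix the other entries of $D$ with at most $n/4$ of them defined. Call this choice *active* if the root's walk under $D[i\mapsto\bot]$ stops at a node with key $i$ before level $r$. If the choice is not active, $\Phi$ does not depend on $D_i$, and $[\Phi,F_l^{(i)}]$ vanishes on this block.

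On an active block, let $\Delta=\Phi-\Phi(D[i\mapsto\bot])$, so that $0\le\Delta\le r$. Let $P$ project onto the values of $D_i$ with $\Delta\le b$, which include $\bot$. By Lemma 9(i), both $(I-P)\delta$ and $(I-P)\mathsf u_l$ have norm at most $\sqrt\rho$. Therefore $\|F_l-PF_lP\|\le6\sqrt\rho$, and
$$\|[\Delta,PF_lP]\|\le\sqrt2\,b,\qquad\|[\Delta,F_l-PF_lP]\|\le6r\sqrt\rho.$$
Let $P_i$ be the sum of the projectors $P$ over the active blocks. Then
$$\|[\Phi,F_l^{(i)}]\Xi\|\le\sqrt2\,b\,\|P_i\Xi\|+6r\sqrt\rho.$$

If $D$ lies in the range of $P_i$, then $i$ is the key of one of the last $b+1$ nodes of the root's walk under $D$. Hence $\sum_iP_i\preceq(b+1)I$. Since the $\chi_{il}$ are orthonormal,
$$\|[\Phi,Y]\Xi\|^2\le\frac1N\sum_{i,l}\|[\Phi,F_l^{(i)}]\Xi\|^2\le\frac{4b^2(b+1)}n+72r^2\rho\le\frac{9b^3}n.$$

During a query, $\frac d{d\vartheta}\langle\Xi,\Phi\Xi\rangle=2\,\mathrm{Re}\langle\Xi,[\Phi,Y]\Xi\rangle$. So each query adds at most $5b^{3/2}/\sqrt n$, and the final state satisfies
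$$\langle\Xi,\Phi\Xi\rangle\le\sqrt n/4\le r/4.\tag{6}$$

*Step 3: Success probability.* Define the linear map $L$ by $L|\bot\rangle=\mathsf u$ and $L|\theta\rangle=|\theta\rangle$. It agrees with $\mathsf S$ on $\mathsf u^\perp$. The uncompressed final state is therefore $\sum_{j=0}^rL^{\otimes n}\Xi_j$, where $\Xi_j$ is the component of $\Xi$ with $\Phi=j$.

Split $\Xi_j$ according to the sequence of $j$ tags read by the walk. Each piece is obtained by projecting the registers read onto those tags and, if $j<r$, the next register onto $\bot$. In every other register the piece is still orthogonal to $\mathsf u$, so $L^{\otimes n}$ preserves its norm. The images of different pieces are supported on disjoint sets of full tables. Hence $\|L^{\otimes n}\Xi_j\|=\|\Xi_j\|$.

For $j<r$, the image of each piece has the state $\mathsf u$ in the next register. Fix the output and all other registers. By Lemma 9(ii), at most a fraction $\rho$ of the tags in the next register make the output equal to $\mathrm{end}(\tau)$. So the successful part of $L^{\otimes n}\Xi_j$ has norm at most $\sqrt\rho$.

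Finally, Eq. (6) gives $\|\Xi_r\|\le1/2$. The success probability is at most $(1/2+r\sqrt\rho)^2\le1/3$. ∎

**Proof of Lemma 11.** The parameter will consist of two registers and a clock. The clock alternately lets each register write its successor state into the other.

*Step 1: The loss.* Run the pointer program one bit at a time. A state is a node together with a proper prefix of its tag. There are at most $(r+1)nB^3\le B^4$ states, so we encode them in $\{\pm1\}^S$ with $S=4b$.

A state $s$ reads one coordinate $\iota(s)$ of $\tau$ and moves to $s^+$ or $s^-$ accordingly. Level-$r$ states and unused strings are their own successors. Let $s_0,s_1,\dots$ be the run on $\tau$. For $j\ge rb$, the state $s_j$ encodes $\mathrm{end}(\tau)$. By Eq. (3), the vector
$$\mathrm{next}(s,z)=\tfrac12(s^++s^-)+\tfrac12\sqrt N\,z_{\iota(s)}(s^+-s^-)$$
has mean equal to the true successor of $s$.

Fix two smooth functions with values in $[0,1]$:

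- a radial function $\varphi$, equal to $1$ on the ball of radius $1/2$ and supported in the open unit ball;
- a $2$-periodic function $\kappa$, equal to $1$ on $[1/3,2/3]$ and to $0$ on $[0,2]\setminus[1/4,3/4]$.

For $w=(x_0,x_1,u)\in\mathbb R^S\times\mathbb R^S\times\mathbb R$, define
$$E(x,x',z)=\sum_s\varphi(x-s)\,\varphi\Big(\frac{x'}{8\sqrt S}\Big)\Big(\tfrac12\|x'\|^2-\langle x',\mathrm{next}(s,z)\rangle\Big),$$
$$\mathcal U(w,z)=\kappa(u/\Lambda)\,E(x_0,x_1,z)+\kappa(u/\Lambda-1)\,E(x_1,x_0,z)-u.$$

The summands of $E$ have disjoint supports, so $|\mathbb E_zE|\le40S$. Choose $\Lambda=C_1S$ so that $-\partial_u\mathbb E_z\mathcal U\in[1/2,3/2]$ everywhere. The gradient and Hessian of $\mathcal U$ have norm at most $G/2$, where $G=C_2S\sqrt N$. Set
$$\ell=\mathcal U/G,\qquad w_0=(s_0,s_0,0),\qquad\eta=hG,\qquad h=\frac1{C_3\Lambda G^2\sigma^2d\log T}.$$

*Step 2: The noise.* Eq. (1) becomes
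$$w_t=w_{t-1}-h\nabla\mathbb E_z\mathcal U(w_{t-1},z)+\zeta_t.$$
Given the past, each coordinate of $\zeta_t$ is centered and sub-Gaussian with variance proxy $2h^2G^2\sigma^2$.

Let $T_1=\lceil3\Lambda/h\rceil$ and take $C_3$ large. By the sub-Gaussian Azuma inequality and a union bound over $dT^2$ events, with probability at least $0.9$ every sum of at most $T_1$ consecutive $\zeta_t$ has norm at most $1/20$. Assume this event from now on.

*Step 3: The clock.* Let $t_j$ be the first time that $u\ge j\Lambda$, and call $[t_j,t_{j+1})$ phase $j$. The drift of $u$ per step lies in $[h/2,3h/2]$. So a phase has at most $T_1$ steps, and during phase $j$ we have $j\Lambda-1/20\le u<(j+1)\Lambda$.

Consequently, of the two $\kappa$ terms in $\mathcal U$, only the first acts in even phases and only the second acts in odd phases. Crossing the middle third of the clock interval takes at least $\Lambda/(5h)$ steps, at which the acting factor $\kappa$ equals $1$.

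*Step 4: The registers.* We show by induction that at time $t_j$, $\|x_{j\bmod2}-s_j\|\le1/4$ and both registers have norm at most $2\sqrt S$. This holds for $j=0$. By symmetry, let $j$ be even.

As long as $\|x_0-s_j\|<1/2$ and $\|x_1\|<4\sqrt S$, the register $x_0$ has no drift. The register $x_1$ has drift $-h\kappa_t(x_1-s_{j+1})$, where $\kappa_t=\kappa(u_{t-1}/\Lambda)$. Put $\Pi_{t',t}=\prod_{t'<t''\le t}(1-h\kappa_{t''})$, and let $\zeta^{(1)}$ be the $x_1$-component of the noise. Then
$$x_1(t)-s_{j+1}=\Pi_{t_j,t}\,\big(x_1(t_j)-s_{j+1}\big)+\sum_{t_j<t'\le t}\Pi_{t',t}\,\zeta^{(1)}_{t'}.$$

The weights $\Pi_{t',t}$ lie in $[0,1]$ and are nondecreasing in $t'$. By summation by parts, the last sum has norm at most $1/20$. Also $x_0$ moves by at most $1/20$. So the two conditions persist throughout the phase, and at its end
$$\|x_0-s_j\|\le\tfrac3{10},\qquad\|x_1-s_{j+1}\|\le3\sqrt S\,e^{-\Lambda/5}+\tfrac1{20}\le\tfrac14.$$
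This completes the induction.

From time $t_{rb+1}$ on, the same estimates keep both registers within $7/20$ of $s_{rb}$. We have
$$t_{rb+1}\le(rb+1)T_1=O(\sigma^2n^{3/2}b^7\log T),$$
which is at most $T$ by hypothesis. So the signs of $x_0$ at time $T$ determine $\mathrm{end}(\tau)$. ∎

**Proof of Theorem 8.** Take $n=\lfloor c_0(T/\sigma^2)^{2/3}/\log^{16/3}T\rfloor$ for a small constant $c_0$. Then $n$ is large, $b=\Theta(\log T)$, and Lemma 11 applies. A $\frac12$-simulation of $w_T$ yields $\mathrm{end}(\tau)$ with probability at least $0.4$ for every $\tau$. By Lemma 10, its number of queries exceeds
$$\frac n{20b^{3/2}}=\Omega\big((T/\sigma^2)^{2/3}/\log^7T\big).$$

For the last claim, let each message be a $1$-private randomized response on the coordinate of $z$ that the program currently reads. By Eq. (3), a majority of $O(N\log n)$ messages gives that bit of $\tau$ with error probability at most $n^{-2}$. So $T=O(rbN\log n)=O(n^{3/2}\log^3n)$ messages determine $\mathrm{end}(\tau)$ with probability at least $0.9$, and Lemma 10 gives the bound $\tilde\Omega(T^{2/3})$. ∎
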